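\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On the Optimal Number of Sampled Points for\\ Loss-based Sampling with Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many points a streaming learner with access to loss values must sample in order to keep the convergence rate of stochastic gradient descent (SGD). For smooth convex losses, the Adaptive-Weight Sampling (AWS) algorithm of Haimovich et al.\ has average loss $\Lambda^*/c+O(1/n)$ after $n$ points, where $\Lambda^*$ bounds the loss of a comparator and $c\in(0,1)$. It may sample a constant fraction of the stream. We extend AWS by a centroid update and obtain the same dimension-free guarantee, up to a constant factor in the $1/n$ term, from $O(d\log(1+n/d))$ sampled points in dimension $d$. More generally, for $L$-smooth losses and a comparator at distance $S$, the algorithm reaches excess loss $\eps$ from
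\[
O\left(\Big(1+\frac{\Lambda^*}{\eps}\Big)^2 d\,\log\Big(1+\frac{LS^2}{d(\Lambda^*+\eps)}\Big)\right)
\]
sampled points, on a stream of the length that SGD requires without sampling. The guarantee holds for i.i.d.\ and for adaptively generated streams. For the latter, we prove a lower bound that matches it up to an absolute constant, among algorithms that update only on sampled points.
\end{abstract}

\section{Introduction}

In active learning and data subset selection, a learner inspects many points and pays to train on a few of them. \emph{Loss-based} sampling makes this choice from the loss of the current model on each point, or from an estimate of that loss. Such a method is judged by two quantities: the rate at which its loss decreases with the length $n$ of the stream, and the number of points it samples.

\citet{haimovich} analyzed this problem for SGD. Their main algorithm, \emph{Adaptive-Weight Sampling (AWS)}, reweights the sampled gradients so that the expected step is a stochastic Polyak step. Their Theorem~3.6 bounds its average loss by $\Lambda^*/c+O(1/n)$ for smooth convex losses, provided that the sampling probability is at least a multiple of the squared gradient norm divided by the loss. The theorem does not bound the number of sampled points, and its condition need not save more than a constant factor. For the square loss with normalized features, the ratio is the same for every point with a nonzero residual, however small that residual is. The authors ask for tight bounds on the loss and the sampling cost, and for a comparison of loss-based sampling with constant-probability sampling.

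This paper shows that logarithmically many sampled points suffice for all nonnegative smooth convex losses. No margin, strong convexity, linear structure or interpolation is assumed. The difficulty is that a point with a small loss is sampled rarely, so it carries a large importance weight, and a gradient step with that weight overshoots. We instead maintain a log-concave distribution over parameters and predict with its mean. A heavily weighted gradient then acts as a soft cut through the mean, which remains stable for any weight.

\subsection{Summary of our Contributions}

$\bullet$ We introduce \emph{Centroid Adaptive-Weight Sampling (CAWS)} and prove a convergence theorem under a weaker sampling condition than that of AWS (Theorem~\ref{thm:main}). The sampling probability may satisfy either the AWS condition or a lower bound proportional to the loss. The bound of Theorem~3.6 of \citet{haimovich} is recovered when a temperature parameter tends to zero.

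$\bullet$ For sampling proportional to the loss, we bound the number of sampled points at every accuracy (Theorem~\ref{thm:samples}). In particular, average loss $\Lambda^*/c+O(1/n)$ is attained with $O(d\log(1+n/d))$ sampled points, and the loss bound contains neither the dimension nor a logarithm (Corollary~\ref{cor:aws}). We also treat unknown problem parameters, estimated losses, and an effective dimension for linear predictors.

$\bullet$ We prove that the number of sampled points in Theorem~\ref{thm:samples} is minimax optimal over adaptive streams, jointly in $d$, $LS^2$, $\Lambda^*$ and $\eps$ (Theorem~\ref{thm:lower}). For i.i.d.\ streams, the order $d\log n$ is still necessary when $n$ is large relative to $d$, and constant-probability sampling needs order $n$ points.

\subsection{Related Work}

The closest work is \citet{haimovich}, which builds on the stochastic Polyak step of \citet{loizou} and on the analyses of uncertainty sampling by \citet{raj} and \citet{liu}. Besides AWS, it gives an $O(\sqrt n)$ bound on the number of sampled points for the squared hinge loss under a margin condition, and perceptron-type bounds that depend on the margin. Without sampling, \citet{srebro} showed that order $(1+\Lambda^*/\eps)LS^2/\eps$ points suffice for excess loss $\eps$. We keep this stream length.

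Importance weighting was analyzed for active learning by \citet{beygelzimer} and for SGD by \citet{zhao}. For least squares, sample sizes nearly linear in $d$ are known through leverage scores and related methods \citep{cohen,chen}. These methods rely on the quadratic structure. When $\Lambda^*=0$, one can run a cutting-plane method on the points whose loss exceeds a threshold, in the manner of \citet{maass}. This makes $O(d\log n)$ updates, but the direct analysis loses a factor $d\log n$ in the loss, and hard cuts can remove the comparator once $\Lambda^*>0$.

Our update combines exponential weights with the center of gravity method \citep{levin,newman}. \citet{leme} used density updates and centroids to obtain a multiplicative small-loss bound for nonnegative Lipschitz convex losses, with an additive term of order $d\log n$. \citet{sakaue} recently obtained minimax small-loss bounds in that setting. Both use a subgradient in every round and require it to be bounded, whereas our importance-weighted gradients are rare and unbounded.

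Several other ingredients are borrowed. \citet{hoeven} explain how exponential weights with a Gaussian prior yield gradient descent. Quadratic surrogate losses appear in \citet{hazan} and \citet{erven}, and truncated models of nonnegative losses in \citet{asi}. The log-determinant estimate follows \citet{kakade}. The step specific to this paper is a one-sided truncated surrogate that satisfies an exponential inequality under \emph{every} centered log-concave law, whatever its variance (Lemma~\ref{lem:mix}).

Our lower bounds use nested intervals, as in \citet{nemirovski}, and noisy bisection, as in \citet{burnashev}. Randomized oracle lower bounds for a single convex function were proved by \citet{braun} in the nonsmooth case, and recently, with matching upper bounds, in the smooth case \citep{alldim}. Proposition~\ref{prop:iid}(a) is a variant of these results in which the minimum value is known to be zero. We prove it for completeness and do not claim its order as new.

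\section{Problem Statement}

Points $(x_1,y_1),\ldots,(x_n,y_n)$ arrive one at a time. We write $\ell_t(\theta)=\ell(x_t,y_t,\theta)$ for $\theta\in\R^d$. Each $\ell_t$ is convex, nonnegative and $L$-smooth, the last meaning that its gradient is $L$-Lipschitz. Nonnegativity can be arranged by subtracting $\inf_\theta\ell_t(\theta)$, which AWS also does.

In round $t$ the learner holds a parameter $\theta_t$ and incurs the loss $f_t=\ell_t(\theta_t)$. It chooses a probability $\pi_t$ and draws $s_t\sim\mathrm{Bernoulli}(\pi_t)$ with a fresh coin. If $s_t=1$, the point is \emph{sampled}: the learner obtains $g_t=\nabla\ell_t(\theta_t)$ and may update the parameter. Otherwise $\theta_{t+1}=\theta_t$.

The stream may be \emph{adaptive}, which means that $\ell_t$ may depend on the past and on $\theta_t$. The i.i.d.\ streams of \citet{haimovich} are a special case. A stream together with a deterministic comparator $\theta^*$ is an \emph{admissible instance} if
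\[
\|\theta_1-\theta^*\|\le S\qquad\text{and}\qquad \E\Big[\frac1n\sum_{t=1}^n\ell_t(\theta^*)\Big]\le\Lambda^*,
\]
where $S>0$ and $\Lambda^*\ge0$. All upper bounds below are for admissible instances. We measure the excess loss and the sampling cost by
\[
R_n=\E\Big[\frac1n\sum_{t=1}^n\big(\ell_t(\theta_t)-\ell_t(\theta^*)\big)\Big]
\qquad\text{and}\qquad M_n=\sum_{t=1}^n s_t .
\]
For an i.i.d.\ stream, convexity shows that the expected risk of $\bar\theta_n=\frac1n\sum_t\theta_t$ exceeds that of $\theta^*$ by at most $R_n$.

\paragraph{Additional Assumptions and Notation}
Let $\psi_t=\|g_t\|^2/f_t$, with $\psi_t=0$ if $g_t=0$. Since $0\le\ell_t(\theta_t-g_t/L)\le f_t-\|g_t\|^2/(2L)$, we have $\psi_t\le2L$. We write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$. Logarithms are natural unless a base is shown.

In this notation, Theorem~3.6 of \citet{haimovich} reads as follows. Let $\beta,\rho>0$, $c\in(0,1)$ and $\kappa=\beta\min\{1/(2L),\rho\}$. For AWS,
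\begin{equation}\label{eq:aws}
\pi_t\ge\frac{\beta\min\{\rho\psi_t,1\}}{2(1-c)}\ \text{ for all }t
\quad\Longrightarrow\quad
\E\Big[\frac1n\sum_{t=1}^n f_t\Big]\le\frac{\rho\beta}{c\kappa}\Lambda^*+\frac{S^2}{2c\kappa n}.
\end{equation}

\section{Convergence Rate Guarantees}

We first define the algorithm and give a general condition for its convergence. We then bound the number of sampled points from above and from below. Proofs are in the Appendix.

\subsection{Centroid Adaptive-Weight Sampling}

CAWS has a step size $\gamma>0$ and a temperature $T>0$. It uses the convex function
\[
H(v)=\begin{cases}v& v\ge0,\\ v+4v^2&-1/8\le v\le0,\\ -1/16& v\le-1/8.\end{cases}
\]
Starting from $V_1(\theta)=\|\theta-\theta_1\|^2/(2\gamma)$, it predicts with the centroid
\begin{equation}\label{eq:centroid}
\theta_t=\int\theta\,p_t(\theta)\,d\theta,\qquad p_t(\theta)\propto e^{-V_t(\theta)/T}.
\end{equation}
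Call round $t$ \emph{linear} if $\gamma\psi_t/2\le4f_t/T$, and \emph{curved} otherwise. If the point is not sampled, then $V_{t+1}=V_t$. If it is sampled, then
\begin{equation}\label{eq:update}
V_{t+1}(\theta)=V_t(\theta)+
\begin{cases}
g_t^\top(\theta-\theta_t)/\pi_t&\text{in a linear round},\\[2pt]
T\,H\big(g_t^\top(\theta-\theta_t)/(\pi_tT)\big)&\text{in a curved round}.
\end{cases}
\end{equation}
As long as all sampled rounds are linear, $p_t$ is Gaussian and $\theta_{t+1}=\theta_t-\gamma s_tg_t/\pi_t$. This is the AWS update with $\rho\le1/(2L)$ and $\gamma=\beta\rho$.

\begin{theorem}\label{thm:main}
Let $c\in(0,1)$ and $\delta=1-c$. Assume that, for all $t$,
\begin{equation}\label{eq:cond}
\pi_t\ge\frac1\delta\min\Big\{\frac{\gamma\psi_t}{2},\ \frac{4f_t}{T}\Big\}.
\end{equation}
Then CAWS satisfies
\begin{equation}\label{eq:main}
c\,\E\Big[\frac1n\sum_{t=1}^n f_t\Big]\le
\E\Big[\frac1n\sum_{t=1}^n\ell_t(\theta^*)\Big]+\frac{S^2}{2\gamma n}
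+\frac{Td}{2n}\log\Big(1+\frac{4\delta\gamma Ln}{d}\Big).
\end{equation}
\end{theorem}

Since $\beta\min\{\rho\psi_t,1\}\ge\kappa\psi_t$, the condition in (\ref{eq:aws}) implies (\ref{eq:cond}) with $\gamma=\kappa$, for every $T$. As $T\to0$, the bound (\ref{eq:main}) on the average loss becomes at most $\Lambda^*/c+S^2/(2c\kappa n)$, which is no larger than the bound in (\ref{eq:aws}).

The gain comes from the second term of the minimum. Consider the loss $\frac12(y-x^\top\theta)^2$ with $\|x\|^2=L$. Every point with a nonzero residual has $\psi_t=2L$, so (\ref{eq:aws}) requires $\pi_t\ge\kappa L/(1-c)$. This is bounded away from zero whenever the last term of (\ref{eq:aws}) is $O(LS^2/n)$. Condition (\ref{eq:cond}) lets $\pi_t$ vanish with the loss.

\subsection{Sampling Proportional to Loss}

For $\eps>0$, define
\[
n(\eps)=4\Big(1+\frac{\Lambda^*}{\eps}\Big)\frac{LS^2}{\eps},
\qquad
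m(\eps)=\Big(1+\frac{\Lambda^*}{\eps}\Big)^2D,
\qquad
D=d\log\Big(1+\frac{4LS^2}{d(\Lambda^*+\eps)}\Big).
\]

\begin{theorem}\label{thm:samples}
Let $\eps>0$ and $n\ge n(\eps)$. Run CAWS with
\[
\delta=\frac{\eps}{2(\Lambda^*+\eps)},\qquad
\gamma=\frac{2S^2}{n\eps},\qquad
T=\frac{n\eps}{2D},\qquad
\pi_t=\min\Big\{1,\frac{4f_t}{\delta T}\Big\}.
\]
Then $R_n\le\eps$ and $\E[M_n]\le16\,m(\eps)$.
\end{theorem}

The sampling rule uses only the loss value. We always have $m(\eps)\le n(\eps)$, and $m(\eps)\to n(\eps)$ as $d\to\infty$. Choosing $\eps$ to match the guarantee of AWS gives the following statement.

\begin{corollary}\label{cor:aws}
For every $c\in(0,1)$ and $n\ge1$, CAWS can be tuned so that
\[
\E\Big[\frac1n\sum_{t=1}^n f_t\Big]\le\frac{\Lambda^*}{c}+\frac{4LS^2}{(1-c)n}
\qquad\text{and}\qquad
\E[M_n]\le\frac{16}{(1-c)^2}\,d\log\Big(1+\frac nd\Big).
\]
If $\Lambda^*=0$, average loss $4LS^2/n$ is attained with $\E[M_n]\le16\,d\log(1+n/d)$.
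\end{corollary}

\paragraph{Unknown Problem Parameters}
The tuning above uses $\Lambda^*$ and $S$. Neither is needed if the temperature grows with the observed loss. The price is one more logarithmic factor in the number of sampled points.

\begin{theorem}\label{thm:free}
Let $\delta\in(0,1/2)$ and $B>0$. Put $\gamma=\delta/L$, $a=4\delta^2n/d$ and $D_0=d\log(1+a)$. Run CAWS using, in round $t$, the temperature and sampling probability
\[
T_t=\frac1{D_0}\Big(B+\delta\sum_{j<t}\frac{s_jf_j}{\pi_j}\Big),
\qquad
\pi_t=\min\Big\{1,\max\Big\{\frac1{1+a},\frac{4f_t}{\delta T_t}\Big\}\Big\}.
\]
Then, with $F=\big(n\Lambda^*+LS^2/(2\delta)+B\big)/(1-2\delta)$,
\[
\E\Big[\frac1n\sum_{t=1}^n f_t\Big]\le\frac Fn
\qquad\text{and}\qquad
\E[M_n]\le\frac{D_0}{4\delta^2}+\Big(1+\frac{4D_0}{\delta^2}\Big)\log\Big(1+\frac{\delta F}{B}\Big).
\]
\end{theorem}

\paragraph{Estimated Losses}
Suppose that only an estimate $\hat f_t\ge0$ is available before the sampling decision, and that $f_t$ and $g_t$ are revealed if the point is sampled. We assume that $\hat f_t>0$ whenever $f_t>0$, and read $0/0$ as $0$.

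\begin{corollary}\label{cor:est}
Assume that, for some $C\ge1$ and all $t$,
\[
\E[f_t^2/\hat f_t]\le\E[f_t]<\infty,\qquad \E[f_t/\hat f_t]\le1,\qquad \E[\hat f_t]\le C\,\E[f_t].
\]
Let $n\ge2n(\eps)$, take $\delta,\gamma,T$ as in Theorem~\ref{thm:samples}, and let $\pi_t=\min\{1,8\hat f_t/(\delta T)\}$. Then $R_n\le\eps$ and $\E[M_n]\le32\,C\,m(\eps)$.
\end{corollary}

The assumptions hold for integrable losses and any estimate with $f_t\le\hat f_t\le Cf_t$. They also cover sampling that does not look at the label. Let $\bar f_t$ be the conditional mean of $f_t$ given $x_t$ and the past. If the conditional second moment of $f_t$ is at most $C\bar f_t^2$, then $\hat f_t=C\bar f_t$ qualifies.

\paragraph{Linear Predictors}
For linear models, the dimension can be replaced by a spectral quantity.

\begin{corollary}\label{cor:linear}
Let the stream be i.i.d.\ with $\ell(x,y,\theta)=\varphi_y(x^\top\theta)$, where each $\varphi_y$ is convex, nonnegative and $L'$-smooth, and $L'\|x\|^2\le L$. Let $\Sigma=\E[xx^\top]\ne0$. Then Theorem~\ref{thm:samples} holds with
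$D=\log\det\big(I+4L'S^2\Sigma/(\Lambda^*+\eps)\big)$.
\end{corollary}

\subsection{Lower Bounds}

A \emph{lazy algorithm} is any randomized algorithm of the following kind. It knows $n,L,S,\Lambda^*$ and $\eps$. In every round it observes $f_t$ and $\|g_t\|$ at no cost, and it may remember them. When it samples a point, it receives the entire function $\ell_t$. It changes its parameter only after sampled points. This class contains CAWS, and it contains AWS with any sampling probability determined by $f_t$ and $\psi_t$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge1$, $0<\eps\le LS^2/128$, $0\le\Lambda^*\le LS^2$ and $n\ge n(\eps)$. If a lazy algorithm has $R_n\le\eps$ on every admissible instance, then it has $\E[M_n]\ge c_0\,m(\eps)$ on some admissible instance.
\end{theorem}

Thus the minimax number of sampled points over adaptive streams is $\Theta(m(\eps))$ throughout this range. The instances in the proof are not i.i.d. For i.i.d.\ streams we have the following.

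\begin{proposition}\label{prop:iid}
Consider admissible i.i.d.\ instances with $\Lambda^*=0$.
\begin{enumerate}
\item[(a)] Let $K=\lfloor\log_{128}(LS^2/(d^2\eps))\rfloor\ge1$. Suppose that an algorithm observes only $f_t$ and $g_t$ in each round, changes its parameter only after sampled points, and has $R_n\le\eps$ on all such instances. Then $\E[M_n]\ge\frac14\lfloor dK/8\rfloor$ on one of them.
\item[(b)] Suppose that an algorithm samples each point with a constant probability $m/n$, where $m\ge1$, and ignores the other points. Then $R_n\ge LS^2/(8m)$ on some such instance, even for $d=1$.
\end{enumerate}
\end{proposition}

Take $\eps=4LS^2/n$. By (a), the order $d\log n$ in Corollary~\ref{cor:aws} is optimal for i.i.d.\ streams among these first-order algorithms, once $n\ge d^3$ and $n$ exceeds an absolute constant. By (b), constant-probability sampling needs $\Omega(n)$ points for the same loss. In fixed dimension, the two policies are therefore exponentially separated.

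\section{Conclusion}

Sampling proportional to the loss, combined with a centroid update, keeps the dimension-free convergence rate of AWS while reducing the worst-case number of sampled points from order $n$ to order $d\log(1+n/d)$. Over adaptive streams, its sampling cost is optimal among lazy algorithms up to an absolute constant.

Two questions remain open. The first is whether the same cost can be achieved by an update with $O(d^2)$ arithmetic operations. The second is whether the factor $(1+\Lambda^*/\eps)^2$ must multiply the logarithm when the stream is i.i.d.

\appendix

\section{Appendix: Proofs and Discussion}

\subsection{Limitations \& Discussion}

As in \citet{haimovich}, the cost counts sampled points and treats loss values, or their estimates, as free. Our bounds are therefore not label complexity bounds for a learner that has no information about the loss. The complete match between upper and lower bounds is for adaptive streams. For i.i.d.\ streams, we prove only the lower bounds in Proposition~\ref{prop:iid}.

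A CAWS update computes the mean of a strongly log-concave density, which costs much more than an SGD step. It is needed only after sampled points, and it can be approximated by log-concave sampling \citep{lovasz}. The analysis tolerates such an approximation. The fact that $\theta_t$ equals the mean $\mu_t$ of $p_t$ is used only in Step~1 of the proof of Lemma~\ref{lem:path}. Since $H$ is $1$-Lipschitz, an inexact mean adds at most $\sum_{t:s_t=1}\|g_t\|\,\|\theta_t-\mu_t\|/\pi_t$ to the right-hand side of that lemma. We do not analyze running time, and we report no experiments.

\subsection{Two Convergence Rate Lemmas}

We use two standard facts.
\begin{enumerate}
\item[(F1)] Marginals of a log-concave density are log-concave. If a real random variable $Y$ has a log-concave density, then $r\mapsto\mathbb P(Y>r)$ is log-concave \citep{prekopa}.
\item[(F2)] If $U(\theta)-\|\theta\|^2/(2\sigma^2)$ is convex, then the density proportional to $e^{-U}$ has covariance matrix at most $\sigma^2I$ \citep{brascamp}.
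\end{enumerate}
The function $H$ is convex, nondecreasing, $1$-Lipschitz and $8$-smooth, and $H(v)\le v+4v_-^2$.

\begin{lemma}\label{lem:mix}
If a real random variable $Y$ has a log-concave density and mean zero, then $\E[e^{-H(Y)}]\le1$.
\end{lemma}

\begin{proof}
Let $b=\E[Y_+]=\E[Y_-]>0$. For $r\ge0$, put $J(r)=-H(-r)$ and $u(r)=e^{J(r)}-1$. Then
\begin{equation}\label{eq:split}
\E[e^{-H(Y)}]-1=\E[u(Y_-)]-\E[1-e^{-Y_+}].
\end{equation}

We first bound the last expectation from below. Let $G(r)=\mathbb P(Y>r)$ and $q=G(0)$. The function $\log G$ is concave and $G(Y)$ is uniform on $[0,1]$. Jensen's inequality gives $\log q\ge\E[\log G(Y)]=-1$, which is the log-concave form of the inequality of \citet{grunbaum}.

The function $G_0(r)=qe^{-qr/b}$ agrees with $G$ at $0$, and both have integral $b$ over $[0,\infty)$. Since $\log G-\log G_0$ is concave and vanishes at $0$, there is $r_0\in[0,\infty]$ such that $G\ge G_0$ on $[0,r_0)$ and $G\le G_0$ on $(r_0,\infty)$. Hence $\int_0^\infty(e^{-r}-e^{-r_0})(G-G_0)\,dr\ge0$, and so
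\[
\E[1-e^{-Y_+}]=\int_0^\infty e^{-r}G(r)\,dr\ge\int_0^\infty e^{-r}G_0(r)\,dr=\frac{b}{1+b/q}\ge\frac{b}{1+eb}.
\]

Next, $J'(r)=(1-8r)_+$. On $(0,1/8)$ we have $u''=((1-8r)^2-8)e^J<0$, and $u'=0$ on $[1/8,\infty)$. Thus $u$ is concave, and $\E[u(Y_-)]\le u(b)$. Finally, since $2e+1\le8$,
\[
\frac{d}{dr}\log\Big(1+\frac{r}{1+er}\Big)=\frac1{(1+(e+1)r)(1+er)}\ge e^{-(2e+1)r}\ge J'(r).
\]
Integrating over $[0,b]$ gives $u(b)\le b/(1+eb)$. Therefore (\ref{eq:split}) is at most zero.
\end{proof}

The second lemma holds on every sample path. It allows temperatures $0<T_1\le\cdots\le T_n$, with $T_t$ replacing $T$ throughout round $t$. Assume that $\pi_t>0$ whenever $g_t\ne0$. Let $w_t=1/\pi_t$ if $s_t=1$, and $w_t=0$ otherwise. Define
\[
\delta_t=\frac1{\pi_t}\min\Big\{\frac{\gamma\psi_t}2,\frac{4f_t}{T_t}\Big\},
\qquad
A_t=\begin{cases}2\delta_t\,g_tg_t^\top/f_t&\text{in a curved round},\\0&\text{in a linear round},\end{cases}
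\]
with $\delta_t=0$ if $g_t=0$. Note that $\tr A_t\le4L\delta_t$.

\begin{lemma}\label{lem:path}
For every $\theta^*$ with $\|\theta^*-\theta_1\|\le S$,
\[
\sum_{t=1}^nw_t\big((1-\delta_t)f_t-\ell_t(\theta^*)\big)
\le\frac{S^2}{2\gamma}+\frac{T_n}2\log\det\Big(I+\gamma\sum_{t=1}^nw_tA_t\Big).
\]
\end{lemma}

\begin{proof}
Each $V_t-V_1$ is convex. For $V$ with $V-V_1$ convex, define
\[
\Phi(V,T)=-T\log\int e^{-V/T}+T\log\int e^{-V_1/T},
\]
so that $\Phi(V_1,T)=0$. We bound $\Phi(V_{n+1},T_n)$ from both sides.

\emph{Step 1: one update.} If $s_t=0$ or $g_t=0$, then $V_{t+1}=V_t$. Otherwise, let $Y=w_tg_t^\top(\theta-\theta_t)/T_t$ with $\theta\sim p_t$. By (\ref{eq:centroid}) and (F1), $Y$ has mean zero and a log-concave density. In a curved round, Lemma~\ref{lem:mix} gives
\[
\Phi(V_{t+1},T_t)-\Phi(V_t,T_t)=-T_t\log\E[e^{-H(Y)}]\ge0.
\]
In a linear round, consider $\lambda\mapsto\log\E[e^{-\lambda Y}]$. Its value and derivative vanish at $0$. Its second derivative is the variance of $Y$ under a linear tilt of $p_t$, which by (F2) is at most $\gamma w_t^2\|g_t\|^2/T_t$. Hence
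\[
\Phi(V_{t+1},T_t)-\Phi(V_t,T_t)=-T_t\log\E[e^{-Y}]\ge-\tfrac12\gamma w_t^2\|g_t\|^2=-w_t\delta_tf_t.
\]

\emph{Step 2: raising the temperature.} The derivative of $-T\log\int e^{-V/T}$ with respect to $T$ is $-\mathrm{Ent}(p)$, where $p\propto e^{-V/T}$ and $\mathrm{Ent}$ denotes differential entropy. Therefore
\[
\partial_T\Phi(V,T)=\mathrm{Ent}\big(\mathcal N(\theta_1,\gamma TI)\big)-\mathrm{Ent}(p)\ge0.
\]
The inequality holds because $p$ has covariance at most $\gamma TI$ by (F2), and a Gaussian maximizes entropy for a given covariance. Together with Step~1, this yields
\begin{equation}\label{eq:below}
\Phi(V_{n+1},T_n)\ge-\sum_{t\text{ linear}}w_t\delta_tf_t.
\end{equation}

\emph{Step 3: a Gaussian integral.} The term added in a sampled curved round has curvature at most $8w_t^2g_tg_t^\top/T_t=w_tA_t$. With $A=I+\gamma\sum_tw_tA_t$, it follows that for all $h\in\R^d$,
\[
V_{n+1}(\theta^*+h)\le V_{n+1}(\theta^*)+\nabla V_{n+1}(\theta^*)^\top h+\frac{h^\top Ah}{2\gamma}.
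\]
Substitute this into $\int e^{-V_{n+1}/T_n}$. By the symmetry $h\mapsto-h$ and $\cosh\ge1$, dropping the linear term can only decrease the resulting integral. Hence
\begin{equation}\label{eq:above}
\Phi(V_{n+1},T_n)\le V_{n+1}(\theta^*)+\frac{T_n}2\log\det A.
\end{equation}

\emph{Step 4: the comparator.} Convexity gives $g_t^\top(\theta^*-\theta_t)\le\ell_t(\theta^*)-f_t$, and nonnegativity gives $(\ell_t(\theta^*)-f_t)_-\le f_t$. A linear round therefore adds at most $w_t(\ell_t(\theta^*)-f_t)$ to the value at $\theta^*$. Since $H$ is nondecreasing, a sampled curved round adds at most
\[
T_tH\Big(\frac{w_t(\ell_t(\theta^*)-f_t)}{T_t}\Big)\le w_t(\ell_t(\theta^*)-f_t)+\frac{4w_t^2f_t^2}{T_t}
=w_t(\ell_t(\theta^*)-f_t)+w_t\delta_tf_t.
\]
Thus
\[
V_{n+1}(\theta^*)\le\frac{S^2}{2\gamma}+\sum_{t=1}^nw_t(\ell_t(\theta^*)-f_t)+\sum_{t\text{ curved}}w_t\delta_tf_t.
\]
Combining this with (\ref{eq:below}) and (\ref{eq:above}) proves the lemma.
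\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition (\ref{eq:cond}) gives $\delta_t\le\delta$, and $\pi_t>0$ whenever $g_t\ne0$. For any $X\ge0$ determined before $s_t$ is drawn, $\E[w_tX]=\E[X\mathbf 1_{\{\pi_t>0\}}]$. If $\pi_t=0$, then $g_t=0$, so $f_t\le\ell_t(\theta^*)$. Taking expectations in Lemma~\ref{lem:path} and adding the rounds with $\pi_t=0$, we obtain
\begin{equation}\label{eq:expected}
(1-\delta)\sum_{t=1}^n\E[f_t]\le\sum_{t=1}^n\E[\ell_t(\theta^*)]+\frac{S^2}{2\gamma}
+\frac T2\,\E\Big[\log\det\Big(I+\gamma\sum_{t=1}^nw_tA_t\Big)\Big].
\end{equation}
For positive semidefinite $P$, we have $\log\det(I+P)\le d\log(1+\tr P/d)$. Also $\E[w_t\tr A_t]\le4L\,\E[\delta_t]\le4L\delta$. By Jensen's inequality, the last expectation in (\ref{eq:expected}) is at most $d\log(1+4\delta\gamma Ln/d)$. Dividing by $n$ gives (\ref{eq:main}). \qed

\subsection{Proofs of Theorem~\ref{thm:samples} and Corollary~\ref{cor:aws}}\label{app:samples}

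The assumption $n\ge n(\eps)$ is equivalent to $\gamma L\le\delta$. If $\pi_t=1$, then (\ref{eq:cond}) holds because $\gamma\psi_t/2\le\gamma L\le\delta$. If $\pi_t<1$, it holds by the choice of $\pi_t$.

Since $4\delta\gamma Ln=4LS^2/(\Lambda^*+\eps)$, each of the last two terms of (\ref{eq:main}) equals $\eps/4$. Therefore
\[
(1-\delta)R_n\le\delta\Lambda^*+\eps/2=(1-\delta)\eps.
\]
So $R_n\le\eps$, and $\sum_t\E[f_t]\le n(\Lambda^*+\eps)$. It follows that
\[
\E[M_n]=\sum_{t=1}^n\E[\pi_t]\le\frac{4n(\Lambda^*+\eps)}{\delta T}=16\Big(1+\frac{\Lambda^*}\eps\Big)^2D.
\]

For the corollary, take $\eps=(1/c-1)\Lambda^*+4LS^2/((1-c)n)$. Then $1+\Lambda^*/\eps\le1/(1-c)$ and $4LS^2/\eps\le(1-c)n$. These give $n\ge n(\eps)$ and $D\le d\log(1+n/d)$. If $\Lambda^*=0$, take $\eps=4LS^2/n$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

As in Appendix~\ref{app:samples}, $\delta_t\le\delta$. Since $w_t\le1+a$, we have $\gamma\sum_tw_t\tr A_t\le da(1+a)$. The log-determinant in Lemma~\ref{lem:path} is therefore at most $d\log(1+a+a^2)\le2D_0$.

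Let $\hat F=\sum_tw_tf_t$. The temperatures are nondecreasing and $T_nD_0\le B+\delta\hat F$, so the lemma gives
\[
(1-2\delta)\hat F\le\sum_{t=1}^nw_t\ell_t(\theta^*)+\frac{LS^2}{2\delta}+B.
\]
Taking expectations, $\sum_t\E[f_t]=\E[\hat F]\le F$.

To count sampled points, first consider the rounds with $\pi_t>4f_t/(\delta T_t)$. These have $\pi_t=1/(1+a)$, so their expected contribution is at most
\[
\frac n{1+a}=\frac d{4\delta^2}\cdot\frac a{1+a}\le\frac{D_0}{4\delta^2}.
\]
Every other sampled point has $w_tf_t\ge\delta T_t/4$, and so multiplies the temperature by at least $1+\delta^2/(4D_0)$. Since $T_{n+1}/T_1=1+\delta\hat F/B$, the number of these points is at most
\[
\frac{\log(1+\delta\hat F/B)}{\log(1+\delta^2/(4D_0))}\le\Big(1+\frac{4D_0}{\delta^2}\Big)\log\Big(1+\frac{\delta\hat F}B\Big).
\]
Jensen's inequality completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:est} and~\ref{cor:linear}}

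For Corollary~\ref{cor:est}, $n\ge2n(\eps)$ gives $\gamma L\le\delta/2$. Thus $\delta_t\le\delta/2$ if $\pi_t=1$, and $\delta_t\le\delta f_t/(2\hat f_t)$ otherwise. In both cases $\delta_t\le\frac\delta2(1+f_t/\hat f_t)$, so
\[
\E[\delta_tf_t]\le\delta\,\E[f_t]\qquad\text{and}\qquad\E[\delta_t]\le\delta.
\]
These two inequalities are all that Appendix~\ref{app:main} needs from the bound $\delta_t\le\delta$. Hence (\ref{eq:main}) holds, and $R_n\le\eps$ follows as in Appendix~\ref{app:samples}. Finally, $\E[M_n]\le8Cn(\Lambda^*+\eps)/(\delta T)=32\,C\,m(\eps)$.

For Corollary~\ref{cor:linear}, $(\varphi_y')^2\le2L'\varphi_y$ gives $A_t\preceq4\delta L'x_tx_t^\top$, and so $\E[w_tA_t]\preceq4\delta L'\Sigma$. By concavity and monotonicity of $\log\det$, the last expectation in (\ref{eq:expected}) is at most $\log\det(I+4\delta\gamma nL'\Sigma)$. This is the stated value of $D$, and the rest of Appendix~\ref{app:samples} is unchanged. \qed

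\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $\theta_1=0$ and write $\theta[i]$ for the $i$-th coordinate of $\theta$. We construct random admissible instances, and expectations include the choice of the instance. It suffices to show that a small value of $m:=\E[M_n]$ forces the averaged excess loss above $\eps$.

\paragraph{The comparator}
For a number $Q\in[1,n]$ chosen below, let
\[
d'=\min\{d,\lfloor Q\rfloor\},\qquad K=1+\lfloor\log_{16}(Q/d')\rfloor,\qquad N=d'K.
\]
Then $N\le d'16^{K-1}\le Q\le n$. Moreover,
\begin{equation}\label{eq:N}
N\ge\frac d4\log\Big(1+\frac Qd\Big).
\end{equation}
Indeed, if $d\le Q$ then $\log(1+Q/d)\le\log2+K\log16\le4K$, and if $d>Q$ then $N\ge Q/2$.

For $j=(i,k)$ with $1\le i\le d'$ and $1\le k\le K$, draw independent uniform signs $b_j$. Put
\[
r_k=\frac{3\cdot4^{-k}S}{\sqrt{d'}},\qquad
z_j=\sum_{l<k}b_{(i,l)}r_l,\qquad
\theta^*[i]=\sum_{l\le K}b_{(i,l)}r_l,
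\]
and set the other coordinates of $\theta^*$ to zero. Then $\|\theta^*\|\le S$, $r_k^2\ge9S^2/(16Q)$, and
\begin{equation}\label{eq:digit}
\tfrac23r_k\le b_j(\theta^*[i]-z_j)\le\tfrac43r_k.
\end{equation}
The stream has $N$ phases of length $\lfloor n/N\rfloor\ge n/(2N)$, one for each $j$ in lexicographic order. Any remaining losses are zero. Let $m_j$ be the expected number of points sampled in phase $j$.

\paragraph{Case 1: $\Lambda^*\le192\eps$}
Take $Q=LS^2/(128\eps)$, which lies in $[1,n]$. Throughout phase $j=(i,k)$, use the loss
\[
\ell_t(\theta)=\frac L2\Big(\tfrac23r_k-b_j(\theta[i]-z_j)\Big)_+^2.
\]
It is convex and $L$-smooth, and it vanishes at $\theta^*$ by (\ref{eq:digit}).

The sign $b_j$ is independent of everything before the phase. With probability at least $1/2$, the parameter at the start of the phase satisfies $b_j(\theta[i]-z_j)\le0$. With probability at least $1/2-m_j$, this happens and no point is sampled in the phase. The parameter then stays fixed, and every round of the phase costs at least $\frac29Lr_k^2\ge LS^2/(8Q)=16\eps$.

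If $m\le N/4$, the averaged excess loss is therefore at least $8\eps(1/2-m/N)\ge2\eps$. Hence $m>N/4$. By (\ref{eq:N}), $1+\Lambda^*/\eps\le193$ and the inequality $\log(1+512u)\le512\log(1+u)$, this is at least a constant multiple of $m(\eps)$.

\paragraph{Case 2: $\Lambda^*>192\eps$}
Take $Q=LS^2/\Lambda^*\in[1,n]$ and $\alpha=192\eps/\Lambda^*<1$. Let $\varphi(u)=u$ for $u\ge1/2$, and $\varphi(u)=\frac12(u+\frac12)_+^2$ otherwise. This function is convex, nonnegative, nondecreasing and $1$-smooth. In round $t$ of phase $j=(i,k)$, use the loss
\[
\ell_t(\theta)=\frac{\Lambda^*}2\,\varphi\Big(1+\xi_t\frac{\theta[i]-\theta_t[i]}{8r_k}\Big).
\]
Its smoothness constant is at most $\Lambda^*/(128r_k^2)\le L$. The sign $\xi_t$ and an auxiliary variable $W_t\in[-2,2]$ are defined as follows.
\begin{itemize}
\item If $|\theta_t[i]-z_j|\le2r_k$, then $\xi_t$ is a fresh random sign with mean $-\alpha b_j$, and $W_t=(\theta_t[i]-z_j)/r_k$.
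\item Otherwise, $\xi_t$ is the sign of $\theta_t[i]-z_j$, and $W_t=0$.
\end{itemize}
By (\ref{eq:digit}), the argument of $\varphi$ at $\theta^*$ lies in $[1/2,3/2]$ in the first case, and is at most $11/12$ in the second. So $\ell_t(\theta^*)\le\Lambda^*$, and the instance is admissible.

Condition on the signs $b$ and on the past. In the first case, the expected excess loss of the round is $\Lambda^*\alpha\,b_j(\theta^*[i]-\theta_t[i])/(16r_k)$. In the second, it is at least $\Lambda^*/24$. Using (\ref{eq:digit}), both cases give
\begin{equation}\label{eq:round}
\E[f_t-\ell_t(\theta^*)]\ge\frac{\Lambda^*\alpha}{16}\Big(\frac23-\E[b_jW_t]\Big).
\end{equation}

The free observations $f_t=\Lambda^*/2$ and $\|g_t\|=\Lambda^*/(16r_k)$ are deterministic, and a sampled point reveals only $\xi_t$. Fix all signs other than $b_j$. Let $P_\pm$ be the law of the algorithm's randomness and observations up to the end of phase $j$ when $b_j=\pm1$. Let $P_0$ be this law when the fresh signs of phase $j$ are unbiased.

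A sign with mean $\pm\alpha$ has relative entropy at most $\alpha^2$ with respect to an unbiased sign. By the chain rule, $\mathrm{KL}(P_\pm\|P_0)\le\alpha^2m_j^\pm$, where $m_j^\pm$ is the expected number of points sampled in phase $j$ under $P_\pm$. Pinsker's inequality and $|W_t|\le2$ give
\[
\tfrac12\big(\E_{P_+}[W_t]-\E_{P_-}[W_t]\big)\le2\alpha\Big(\sqrt{m_j^+/2}+\sqrt{m_j^-/2}\Big).
\]
Averaging over the other signs and using concavity, $\E[b_jW_t]\le4\alpha\sqrt{m_j/2}$.

If $m\le N/(72\alpha^2)$, the average of this bound over the phases is at most $4\alpha\sqrt{m/(2N)}\le1/3$. By (\ref{eq:round}), the averaged excess loss is then at least $\Lambda^*\alpha/96=2\eps$. Hence $m>N/(72\alpha^2)$. By (\ref{eq:N}), this is at least a constant multiple of $m(\eps)$. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}

\paragraph{Part (a)}
The stream repeats a single function $\ell$, so it is i.i.d. Use $b_j,r_k,z_j,\theta^*$ from Appendix~\ref{app:lower}, with $d'=d$, the value of $K$ in the statement, and $N=dK$. We may assume that $q:=\lfloor N/8\rfloor\ge1$. Put
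\[
v=\frac{6LS^2}{64^Kd^2K},\qquad v_k=8^{K-k}v,\qquad\sigma_k=\frac{3v_k}{2r_k},\qquad\eta=\frac v{2N}.
\]
With independent offsets $U_j$ uniform on $[0,v/2]$, define for $j=(i,k)$
\[
a_j(\theta)=v_k-\sigma_kb_j(\theta[i]-z_j)-U_j,\qquad
\ell(\theta)=\max_{p\ge0,\ \sum_jp_j\le1}\Big\{\sum_jp_ja_j(\theta)-\frac\eta2\|p\|^2\Big\}.
\]
This is the smoothing of \citet{nesterov}. The function $\ell$ is convex, its gradient is $\sum_jp_j\nabla a_j$ at the unique maximizer $p$, and its smoothness constant is at most $\|\sum_j\nabla a_j\nabla a_j^\top\|/\eta=\sum_k\sigma_k^2/\eta\le L$. Also $\ell\ge0$ and $\ell\ge\max_ja_j-\eta/2$. By (\ref{eq:digit}), all $a_j(\theta^*)\le0$, so $\ell(\theta^*)=0$.

Call $j$ \emph{active} at $\theta$ if $a_j(\theta)\ge\max_la_l(\theta)-\eta$. The maximizer has the form $p_j=(a_j-\nu)_+/\eta$, and $p_j\le1$ forces $\nu\ge\max_la_l-\eta$. Deleting inactive pieces therefore changes neither the value nor the gradient at $\theta$.

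Fix the algorithm's randomness. Its \emph{queries} are $\theta_1$ and the parameters after successive sampled points, the last one being repeated if necessary. Each query is determined by the values and gradients at earlier queries. We consider the first $q$ queries.

\emph{Few pieces are ever active.} Fix everything except $U_j$. The run agrees with the run in which piece $j$ is deleted, up to and including the first query at which $j$ is active. The latter run does not depend on $U_j$. If $j$ is not the unique largest piece at that query, then $U_j$ lies in one of $q$ fixed intervals of length $\eta$. This has probability at most $2q\eta/v=q/N$. Each query has at most one unique largest piece. Hence the expected number of pieces that are ever active is at most $2q$.

\emph{Few signs are revealed.} Now fix the offsets, and let $\bar a_j(\theta)=v_k+\sigma_k|\theta[i]-z_j|-U_j$. Then $\bar a_j\ge\max\{a_j,v/2\}$. These upper bounds are nonincreasing in $k$, because $\sigma_{k+1}r_k=6v_{k+1}$ and $\sigma_{k+1}\le\sigma_k$ give
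\[
\bar a_{(i,k+1)}(\theta)\le7v_{k+1}+\sigma_k|\theta[i]-z_{(i,k)}|\le\bar a_{(i,k)}(\theta).
\]
For each coordinate, maintain a revealed prefix of its signs. At a query $\theta$, repeat the following while hidden signs remain. Among the first hidden indices of the coordinates, choose $j$ with the largest $\bar a_j(\theta)$. If some revealed piece exceeds $\bar a_j(\theta)+\eta$, stop. Otherwise reveal $b_j$.

When this procedure stops, all hidden pieces are inactive. The answer to the query is thus determined by the revealed signs, and the hidden signs remain independent and uniform. Each revelation gives $a_j(\theta)=\bar a_j(\theta)$ with conditional probability at least $1/2$, and in that event $j$ is active. The expected number of revealed signs is therefore at most $4q\le N/2$.

With probability at least $1/2$, some sign is still hidden after $q$ queries. Every one of these queries then has $\max_ja_j>v/2+\eta$, and so $\ell\ge v/2$. If $\E[M_n]\le q/4$, then $M_n<q$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and then every round costs at least $v/2$. Using $K\le2^{K-1}$, the averaged excess loss is at least
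\[
\frac v8\ge\frac32\cdot\frac{LS^2}{128^Kd^2}>\eps,
\]
which is a contradiction.

\paragraph{Part (b)}
This is the usual rare-event construction. Let $\theta_1=0$ and $\theta^*=bS$ for a uniform sign $b$. Each loss equals $\frac L2(\theta-bS)^2$ with probability $1/(2m)$, and is zero otherwise. With probability at least $1/2$, no nonzero loss is sampled before round $t$. On this event $\theta_t$ is independent of $b$, so $(\theta_t-bS)^2$ has conditional mean at least $S^2$. Each round therefore has expected loss at least $\frac12\cdot\frac1{2m}\cdot\frac{LS^2}2=\frac{LS^2}{8m}$. \qed

\end{document}
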